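# Sharp convergence intervals of the NMGI algorithm for positive definite Sylvester tensor equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Huang, Cui and Zheng introduced the new modified gradient-based iterative (NMGI) algorithm for Sylvester tensor equations and left open its convergence interval and its (quasi-)optimal parameter. Let $M$ be the Kronecker sum of the coefficient matrices. For third-order equations with symmetric coefficients, nonnegative diagonals and positive definite $M$, we prove convergence for $0<\gamma<27/(8\lambda_{\max}(\overline DM))$, where $\overline D$ is the entrywise maximum of the three diagonal scalings. The constant $27/8$ is best possible. For equations of any order with nonnegative diagonals and positive definite $M+M^T$, we obtain an interval with a sharp constant, a rate bound and a quasi-optimal parameter. If all diagonal entries equal one positive number and $M$ has positive real spectrum, we find the exact interval. If in addition the order is three and the ratio of the extreme eigenvalues is at least $13$, we find the optimal parameter.

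**Keywords.** Sylvester tensor equation, NMGI algorithm, convergence interval, optimal parameter, quasi-optimal parameter.

**MSC(2010).** 65F10, 15A69.

## 1. Introduction

This paper concerns the Sylvester tensor equation

$$\mathcal Y\times_1V_1+\mathcal Y\times_2V_2+\cdots+\mathcal Y\times_NV_N=\mathcal W,\tag{1.1}$$

in which $N\ge2$, the matrices $V_j\in\mathbb R^{L_j\times L_j}$ and the tensor $\mathcal W\in\mathbb R^{L_1\times\cdots\times L_N}$ are known, and $\mathcal Y$ is sought. For $N=2$ it is the Sylvester matrix equation. The case $N=3$ arises from discretized convection–diffusion problems.

Available solvers include Krylov methods [1], subspace gradient methods [7] and gradient-based iterative (GI) algorithms. The last family goes back to Ding and Chen [5], and exact step ranges and optimal steps for matrix equations appear in [8, 16]. Chen and Lu [3] developed GI and modified GI algorithms for tensors, and Zhang and Wang [15] added relaxation. Building on ideas from [6], Li, Huang, Cui and Zheng [9] used only the diagonal part $D_j$ of $V_j$ in the correction step. This gave the diagonal GI (DGI) algorithm and its sequentially updated version, the NMGI algorithm.

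GI and DGI are Richardson iterations, whose parameter theory is classical [11]. The NMGI iteration matrix, in contrast, is a polynomial in the parameter $\gamma$ with noncommuting coefficients. To our knowledge, the only convergence theorem for NMGI applied to (1.1) is [9, Theorem 3.4]. Its hypothesis fails for every $\gamma$ unless one of the norms $\|V_j\|$ exceeds the sum of the other two (Remark 3.1). In particular it never applies when $V_1=V_2=V_3$. The conclusions of [9] pose the convergence interval and the (quasi-)optimal parameter of NMGI as open problems.

We address these problems as follows, writing $M$ for the Kronecker sum of the $V_j$.

- Our main result, Theorem 4.1, gives an explicit interval with the best possible constant $27/8$ when $N=3$, the $V_j$ are symmetric with nonnegative diagonals, and $M$ is positive definite.
- Theorem 5.1 allows any $N$ and nonsymmetric $V_j$ with nonnegative diagonals, provided $M+M^T$ is positive definite. It gives an interval with a sharp constant and a quasi-optimal parameter.
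- Theorem 6.1 gives the exact interval when $D_j=dI$ with $d>0$ and $M$ has positive real spectrum. For $N=3$ and eigenvalue ratio at least $13$, it also gives the optimal parameter.

Several tools are borrowed. The algebraic criterion in Section 3 is the guardian map method [12], and the upper bound there is a Bernstein–Walsh type argument. Section 5 adapts the energy estimates for successive corrections (see [14]) to a field of values in a sector; for one-step iterations with sectorial matrices, see [13]. Section 4 uses eigenvalue-dependent multipliers in the spirit of [10]. Its new ingredient is an entrywise inequality coupling two consecutive corrections. General results on compositions of averaged operators [4] cannot replace this inequality (Remark 4.1).

Section 2 fixes notation, and Section 3 treats arbitrary coefficients. Sections 4–6 prove the three results above. Examples and conclusions follow in Sections 7 and 8.

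## 2. Preliminaries

We write $|x|$ for the Euclidean norm, $\|\cdot\|$ for the spectral norm and $\rho$ for the spectral radius. The symbols $\succ$ and $\succeq$ denote the Loewner order. Put $n=L_1\cdots L_N$ and

$$\widehat V_j=I_{L_N}\otimes\cdots\otimes V_j\otimes\cdots\otimes I_{L_1},\qquad M=\widehat V_1+\cdots+\widehat V_N,$$

and define $\widehat D_j$ in the same way. Then (1.1) reads $M\operatorname{vec}\mathcal Y=\operatorname{vec}\mathcal W$. Throughout, $M$ is nonsingular and $\mathcal Y^*$ is the solution. Let $\mathcal R(\mathcal Z)=\mathcal W-\sum_j\mathcal Z\times_jV_j$.

**Algorithm 2.1.** The NMGI algorithm ([9, Algorithm 3.3] when $N=3$).

*Step 1.* Choose $\gamma>0$ and $\mathcal Y^0$, and put $l=0$.

*Step 2.* Stop if $\mathcal R(\mathcal Y^l)$ is small enough.

*Step 3.* Put $\mathcal Z_1=\mathcal Y^l$, and for $j=1,\dots,N$ compute

$$\mathcal Y_j=\mathcal Z_j+\gamma\,\mathcal R(\mathcal Z_j)\times_jD_j,\qquad \mathcal Z_{j+1}=\frac{\mathcal Y_1+\cdots+\mathcal Y_j+(N-j)\mathcal Y^l}{N}.$$

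*Step 4.* Put $\mathcal Y^{l+1}=\mathcal Z_{N+1}$, increase $l$ by one and go to Step 2.

Define

$$r=1+\frac1N,\qquad b_j=r^{j-N-1},\qquad c_j=\frac{r^{N-j}}N,\qquad G=\sum_{j=1}^Nc_j\widehat D_j.$$

For $N=3$ we have $(c_1,c_2,c_3)=(16,12,9)/27$, $b_2=9/16$ and $b_3=3/4$.

**Lemma 2.1.** *Let $e=\operatorname{vec}(\mathcal Y^l-\mathcal Y^*)$ and $x_j=\operatorname{vec}(\mathcal Z_j-\mathcal Y^*)$. The next error is $T(\gamma)e$, where*

$$h_j=\gamma c_j\widehat D_jMx_j,\qquad x_j=e-b_j\sum_{i<j}h_i,\qquad T(\gamma)e=e-\sum_{j=1}^Nh_j.\tag{2.1}$$

*The matrix $T(\gamma)$ is a polynomial in $\gamma$ of degree at most $N$, and $T(\gamma)=I-\gamma GM+O(\gamma^2)$.*

**Proof.** Since $\mathcal Z_{j+1}=\mathcal Z_j+(\mathcal Y_j-\mathcal Y^l)/N$, we have

$$e-x_{j+1}=r(e-x_j)+\frac\gamma N\widehat D_jMx_j.\tag{2.2}$$

Multiplication by $r^{N-j}$ gives $(e-x_{j+1})/b_{j+1}=(e-x_j)/b_j+h_j$. Summing, with $x_1=e$ and $b_{N+1}=1$, yields (2.1). The last assertions follow by induction. □

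For $N=3$ and $A_j=\gamma\widehat D_jM$, (2.2) gives

$$T(\gamma)=\tfrac1{27}(4I-A_3)\big[(4I-A_2)(3I-A_1)-3I\big]-\tfrac13I.\tag{2.3}$$

The algorithm converges from every initial tensor exactly when $\gamma$ lies in

$$\Gamma=\{\gamma>0:\rho(T(\gamma))<1\}.$$

We use two elementary observations. First, if all $D_j\succeq0$ and $M+M^T\succ0$, then the diagonal $\sum_j\widehat D_j$ of $M$ is positive, so $G\succ0$. Second, replacing $V_j$ by $X_jV_jX_j^{-1}$, with $X_j$ positive diagonal, preserves $D_j$ and changes $T(\gamma)$ by a similarity. Hence the hypotheses below need only hold after such a scaling.

## 3. Convergence of the NMGI algorithm for arbitrary coefficients

**Remark 3.1.** The hypothesis of [9, Theorem 3.4] is

$$\tfrac13q_1+\tfrac13q_2q_3+\tfrac19(q_1+q_2q_3+1)q_4<1.$$

Each $q_k$ has the form $\|I-tD_jV_j\|+t\|D_j\|\sum_{i\ne j}\|V_i\|$ for some $j$, with $t=\gamma$ or $t=\gamma/3$. This quantity is at least $1+t\|D_j\|(\sum_{i\ne j}\|V_i\|-\|V_j\|)$. If the three norms satisfy the triangle inequalities, then all $q_k\ge1$ and the hypothesis fails for every $\gamma>0$.

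The following theorem gives a necessary and sufficient criterion. It involves a determinant of order $n^2$, so its role here is theoretical.

**Theorem 3.1.** *Let $F(\gamma)=\det(I-T(\gamma)\otimes T(\gamma))$.*

1. *The set $\Gamma$ is a union of connected components of $\{\gamma>0:F(\gamma)\neq0\}$. One test point decides each component.*
2. *If all eigenvalues of $GM$ have positive real part, then $F$ has a least positive zero $\gamma_*$. Moreover $(0,\gamma_*)\subset\Gamma$, $\rho(T(\gamma_*))=1$, and*

$$\gamma_*\le\frac{(N+1)^{N+1}}{2(N-1)^{N-1}\rho(GM)}.\tag{3.1}$$

**Proof.** (1) The eigenvalues of $T\otimes T$ are the pairwise products of those of the real matrix $T$. Thus $\rho(T)=1$ implies $F=0$, and $F=0$ implies $\rho(T)\ge1$. Continuity of $\rho$ proves the claim.

(2) The eigenvalues of $(I-T(\gamma))/\gamma$ tend to those of $GM$ as $\gamma\to0$. Hence $(0,g]\subset\Gamma$ for some $g>0$. We show that every such $g$ satisfies the bound (3.1).

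For $k\ge1$, the polynomial $f_k(z)=\operatorname{tr}\big([(I-T(z))/z]^k\big)$ has degree at most $(N-1)k$. It satisfies $z^k|f_k(z)|\le2^kn$ on $(0,g]$. Put $a=(N-1)/(N+1)$ and

$$z(\zeta)=g\frac{(1-a\zeta)(1-a/\zeta)}{(1+a)^2},\qquad \Phi_k(\zeta)=\zeta^{(N-1)k}f_k(z(\zeta))\left[\frac{g(1-a\zeta)^2}{(1+a)^2}\right]^k.$$

Then $\Phi_k$ is a polynomial. On $|\zeta|=1$ we have $z(\zeta)\in(0,g]$ and $|\Phi_k|=z^k|f_k(z)|\le2^kn$. Since $z(a)=0$, the maximum principle gives

$$|\operatorname{tr}((GM)^k)|\,\big[a^{N-1}(1-a)^2g\big]^k\le2^kn.$$

Taking $k$th roots and using $\limsup_k|\operatorname{tr}(A^k)|^{1/k}=\rho(A)$ proves the bound for $g$.

The supremum $\gamma_*$ of these $g$ is therefore finite. By continuity $\rho(T(\gamma_*))=1$, and by the proof of (1), $\gamma_*$ is the least positive zero of $F$. □

## 4. The sharp convergence interval for symmetric coefficients

In this section $N=3$. For $S\succ0$ we write $\langle u,v\rangle=u^*Sv$ on $\mathbb C^n$, with norm $\|\cdot\|_S$. The next lemma is where the diagonal form of the corrections is used.

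**Lemma 4.1.** *Let $0\prec S\preceq I$, and let $P_1,P_2$ be diagonal with entries in $[0,1]$. For $e\in\mathbb C^n$ put*

$$h_1=2P_1Se,\qquad x_2=e-\tfrac9{16}h_1,\qquad h_2=\tfrac32P_2Sx_2,\qquad \sigma=\langle h_1,e\rangle-\tfrac12\|h_1\|_S^2.$$

*Then $\operatorname{Re}\langle h_1,h_2\rangle\le3\sigma+\frac14\langle h_2,x_2\rangle$.*

**Proof.** Let $\xi_i$ and $\omega_i$ be the diagonal entries of $P_1$ and $P_2$. Put $y=Se$, $v=SP_1y$ and $w=Sx_2=y-\frac98v$. Since $S^2\preceq S$,

$$\begin{aligned}\sum_i\big[\xi_i|y_i-v_i|^2+(1-\xi_i)|v_i|^2\big]&=y^*P_1y-2y^*P_1SP_1y+y^*P_1S^2P_1y\\&\le y^*P_1y-y^*P_1SP_1y=\tfrac12\sigma.\end{aligned}\tag{4.1}$$

We also have

$$\operatorname{Re}\langle h_1,h_2\rangle=\sum_i3\omega_i\operatorname{Re}(\bar v_iw_i),\qquad\langle h_2,x_2\rangle=\tfrac32\sum_i\omega_i|w_i|^2.$$

From $y_i-v_i=w_i+v_i/8$ we get $|y_i-v_i|^2\ge\frac12\operatorname{Re}(\bar v_iw_i)$. As $0\le\omega_i\le1$, this gives

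$$3\omega_i\operatorname{Re}(\bar v_iw_i)\le6|y_i-v_i|^2.$$

The arithmetic–geometric mean inequality and $\omega_i^2\le\omega_i$ give a second bound,

$$3\omega_i\operatorname{Re}(\bar v_iw_i)\le6|v_i|^2+\tfrac38\omega_i|w_i|^2.$$

Combine the two bounds with weights $\xi_i$ and $1-\xi_i$, sum over $i$, and apply (4.1). □

**Theorem 4.1.** *Let $N=3$, let $V_1,V_2,V_3$ be symmetric with nonnegative diagonals, and let $M\succ0$. Let $\overline D$ be the entrywise maximum of $\widehat D_1,\widehat D_2,\widehat D_3$, and put $\ell=\lambda_{\max}(\overline DM)$. Then the NMGI algorithm converges for*

$$0<\gamma<\frac{27}{8\ell}.\tag{4.2}$$

*In particular, it converges for*

$$0<\gamma<\frac{27}{8\,\max_j\|D_j\|\,\sum_j\lambda_{\max}(V_j)}.\tag{4.3}$$

*The constant $27/8$ cannot be increased in either statement, even for positive definite $V_j$ with $\|D_1\|=\|D_2\|=\|D_3\|$. For every equation satisfying the hypotheses, $27/8\le\gamma_*\ell\le96$.*

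**Proof.** The matrix $GM$ is similar to $G^{1/2}MG^{1/2}\succ0$, so Theorem 3.1(2) applies. To prove (4.2), it suffices to exclude eigenvalues of $T(\gamma)$ on the unit circle for $\gamma$ in that range.

*Normalization.* We have $\overline D\succ0$. Put

$$S=\ell^{-1}\overline D^{1/2}M\overline D^{1/2},\qquad P_j=\frac{8\gamma\ell}{27}\widehat D_j\overline D^{-1}.$$

Then $0\prec S\preceq I$, the $P_j$ are diagonal with entries in $[0,1)$, and $P_1+P_2+P_3\succ0$. After multiplying all vectors by $\overline D^{-1/2}$, (2.1) holds with

$$h_j=k_jP_jSx_j,\qquad(k_1,k_2,k_3)=\left(2,\tfrac32,\tfrac98\right).$$

Suppose that $e\ne0$ is an eigenvector with eigenvalue $\lambda$, $|\lambda|=1$. Write

$$H=h_1+h_2+h_3=(1-\lambda)e,\qquad s_j=\langle h_j,x_j\rangle,\qquad\eta_j=\|h_j\|_S,\qquad g_{ij}=\operatorname{Re}\langle h_i,h_j\rangle.$$

The numbers $s_j=k_j(Sx_j)^*P_jSx_j$ are real. Since $S\preceq I$ and $P_j^2\preceq P_j$,

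$$s_j\ge\eta_j^2/k_j.\tag{4.4}$$

By (2.1), the numbers $a_j=\langle h_j,e\rangle$ are

$$a_1=s_1,\qquad a_2=s_2+\tfrac9{16}\langle h_2,h_1\rangle,\qquad a_3=s_3+\tfrac34\langle h_3,h_1+h_2\rangle.\tag{4.5}$$

*An identity.* Put $\varepsilon=1+\lambda$, so that $\operatorname{Re}\varepsilon=|\varepsilon|^2/2$. We have

$$a_j-\tfrac12\langle h_j,H\rangle=\tfrac12\varepsilon a_j,\qquad\sum_j\operatorname{Re}(\varepsilon a_j)=(1-|\lambda|^2)\|e\|_S^2=0.$$

Take the weights $(z_1,z_2,z_3)=(\frac12,\frac43,1)$ and define $Q=\sum_jz_j\operatorname{Re}\big(a_j-\frac12\langle h_j,H\rangle\big)$. The last two identities give $Q=\frac12\sum_j(z_j-\frac43)\operatorname{Re}(\varepsilon a_j)$, that is,

$$Q+\tfrac5{12}\operatorname{Re}(\varepsilon a_1)+\tfrac16\operatorname{Re}(\varepsilon a_3)=0.\tag{4.6}$$

*Estimates.* Let $\sigma=s_1-\frac12\eta_1^2\ge0$. When $Q$ is expanded by (4.5), the term $g_{13}$ cancels, leaving

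$$Q=\tfrac12\sigma-\tfrac16g_{12}+\tfrac43s_2-\tfrac23\eta_2^2+s_3-\tfrac12\eta_3^2-\tfrac5{12}g_{23}.\tag{4.7}$$

Lemma 4.1 gives $\frac12\sigma-\frac16g_{12}\ge-\frac1{24}s_2$. Hence, by (4.4),

$$Q\ge\tfrac7{36}\eta_2^2+\tfrac7{18}\eta_3^2-\tfrac5{12}\eta_2\eta_3.$$

By (4.4), (4.5) and completion of squares, the other two terms of (4.6) sum to at least

$$\Big(\tfrac5{48}|\varepsilon|^2\eta_1^2-\tfrac18|\varepsilon|\eta_1\eta_3\Big)+\Big(\tfrac2{27}|\varepsilon|^2\eta_3^2-\tfrac18|\varepsilon|\eta_3\eta_2\Big)\ge-\tfrac3{80}\eta_3^2-\tfrac{27}{512}\eta_2^2.$$

Since $\frac7{36}-\frac{27}{512}>0.14$ and $\frac7{18}-\frac3{80}>0.35$, (4.6) implies

$$0\ge0.14\,\eta_2^2+0.35\,\eta_3^2-\tfrac5{12}\eta_2\eta_3.$$

This form is positive definite, because $4(0.14)(0.35)=0.196>25/144$. Therefore $h_2=h_3=0$.

Now (4.6) reads $\frac12\sigma+\frac5{24}|\varepsilon|^2s_1=0$, so $\sigma=0$. On the other hand, $S\preceq I$ gives $\sigma\ge2(Se)^*P_1(I-P_1)Se$. The entries of $P_1$ are less than $1$, so $h_1=0$. Thus $x_j=e$ and $P_jSe=0$ for all $j$, which forces $e=0$. This contradiction proves (4.2).

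Statement (4.3) follows from $\ell\le\|\overline D\|\|M\|=\max_j\|D_j\|\sum_j\lambda_{\max}(V_j)$. Since $G\succeq\overline D/3$, we have $\rho(GM)\ge\ell/3$, and (3.1) gives $\gamma_*\ell\le96$.

*Sharpness.* Let $0<\delta<1$, let $\mathbf 1\in\mathbb R^m$ be the all-ones vector, and take

$$V_1=\delta I_m+(1-\delta)\mathbf 1\mathbf 1^T,\qquad V_2=V_3=\operatorname{diag}(1,\delta).$$

Put $\mu=\delta+(1-\delta)m$. Then $\|D_j\|=1$, $\overline D=I$ and $\ell=\mu+2$, so (4.2) and (4.3) coincide. The vector $(0,1)^T\otimes(0,1)^T\otimes\mathbf 1$ is a common eigenvector of $M,\widehat D_1,\widehat D_2,\widehat D_3$, with eigenvalues $\mu+2\delta,1,\delta,\delta$.

Fix $t>27/8$ and let $\gamma=t/\ell$. By (2.3), the corresponding eigenvalue of $T(\gamma)$ tends to $1-16t/27<-1$ as $m\to\infty$ and $\delta\to0$. □

**Remark 4.1.** The matrices $A_j=\gamma\widehat D_jM$ are self-adjoint in the $M$-inner product, with spectra in $[0,27/8)$ under (4.2). These facts alone do not imply convergence. In (2.3), take $A_j=\frac{27}8u_ju_j^T$ with $u_1=(1,0)^T$ and $u_{2,3}=(1,\pm3)^T/\sqrt{10}$. Then $\det(I+T)=-93/6400$, so $T$ has an eigenvalue below $-1$. This persists when the factor $27/8$ is slightly reduced.

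## 5. The quasi-optimal parameter for nonsymmetric coefficients

As in [9], a quasi-optimal parameter is one that minimizes an upper bound for the convergence factor.

**Theorem 5.1.** *Let $N\ge2$, $D_j\succeq0$ for all $j$, and $M+M^T\succ0$. Choose $\varphi\in[0,\pi/2)$ with $|\arg x^*Mx|\le\varphi$ for all nonzero $x\in\mathbb C^n$. Let $\nu\ge\|G\|\|M\|$, and let $\alpha$ be the smallest singular value of $G^{1/2}MG^{1/2}$. Then the NMGI algorithm converges for $0<\gamma<2\cos\varphi/\nu$, and on this interval*

$$\rho(T(\gamma))^2\le1-\frac{\gamma\alpha(2\cos\varphi-\gamma\nu)}{(1+\gamma\nu/\sqrt2)^2}.\tag{5.1}$$

*The quasi-optimal parameter and the resulting bound are*

$$\gamma_q=\frac{\cos\varphi}{\nu(1+\cos\varphi/\sqrt2)},\qquad\rho(T(\gamma_q))^2\le1-\frac{\alpha\cos^2\varphi}{\nu(1+\sqrt2\cos\varphi)}.\tag{5.2}$$

*For every $N$, every $\varphi$ and every prescribed ratio $\alpha/\nu\in(0,1]$, there is an equation in this class with $\nu=\|G\|\|M\|$ for which $\Gamma=(0,2\cos\varphi/\nu)$ and $\rho(T(\gamma))^2\ge1-4\alpha\cos^2\varphi/\nu$ for all $\gamma>0$.*

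**Proof.** Let $T(\gamma)e=\lambda e$ with $e\ne0$, and use the notation of (2.1). Put

$$E_j=\gamma c_j\widehat D_j,\qquad u_j=E_j^{1/2}Mx_j,\qquad s=\sum_j|u_j|^2,\qquad w_j=c_j\|D_j\|.$$

The nonnegative diagonal matrices $\widehat D_j$ act on different modes, so $\sum_jw_j=\|G\|$. We also have $h_j^*Mx_j=|u_j|^2$ and $|h_j|\le\sqrt{\gamma w_j}\,|u_j|$. By the Cauchy–Schwarz inequality,

$$\|M\|\Big(\sum_j|h_j|\Big)^2\le\gamma\nu s.\tag{5.3}$$

Let $H=\sum_jh_j=(1-\lambda)e$. Substituting $e=x_j+b_j\sum_{i<j}h_i$ in $h_j^*Me$ gives

$$\big(2(1-\bar\lambda)-|1-\lambda|^2\big)e^*Me=2H^*Me-H^*MH=2s-\sum_{i,j}\theta_{ji}h_j^*Mh_i,$$

where $\theta_{ji}=1-2b_j$ for $i<j$ and $\theta_{ji}=1$ otherwise. In both cases $|\theta_{ji}|\le1$. Multiply by $\exp(-\mathrm i\arg e^*Me)$ and take real parts. By (5.3),

$$(1-|\lambda|^2)\,|e^*Me|\ge(2\cos\varphi-\gamma\nu)s.\tag{5.4}$$

It remains to bound $s$ from below. The same substitution gives

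$$|E_j^{1/2}Me|\le|u_j|+\gamma\|M\|\sum_{i<j}\sqrt{w_iw_j}\,|u_i|.$$

The strictly lower triangular matrix with entries $\gamma\|M\|\sqrt{w_iw_j}$ has Frobenius norm at most $\gamma\nu/\sqrt2$. Hence

$$\gamma|G^{1/2}Me|^2=\sum_j|E_j^{1/2}Me|^2\le(1+\gamma\nu/\sqrt2)^2s.$$

Moreover,

$$|e^*Me|\le|G^{-1/2}e|\,|G^{1/2}Me|\le\alpha^{-1}|G^{1/2}Me|^2.$$

These two estimates and (5.4) prove (5.1). Minimizing its right side over $\gamma$ gives (5.2).

For the last assertion, let $R$ be the plane rotation through $\varphi$ and let $0<\delta\le1$. Take $V_1=\operatorname{diag}(R,\delta R)$, and let $V_2,\dots,V_N$ be $1\times1$ zero matrices. Then $\nu=c_1\cos\varphi$, $\alpha=\delta^2\nu$ and $T(\gamma)=I-\gamma\operatorname{diag}(\nu R,\alpha R)$. Thus $\Gamma=(0,2\cos\varphi/\nu)$. On $\Gamma$ we have $\rho^2\ge1-2\gamma\alpha\cos\varphi\ge1-4\alpha\cos^2\varphi/\nu$, and outside $\Gamma$ we have $\rho\ge1$. □

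Thus the bound for $1-\rho^2$ in (5.2) is optimal over this class up to a factor less than $10$.

**Remark 5.1.** One may take $\nu=(\sum_jc_j\|D_j\|)(\sum_j\|V_j\|)$. If every $V_j+V_j^T\succ0$, one may take for $\varphi$ the largest of the sector angles of the $V_j$. Then $\gamma_q$ is computed from the small matrices alone.

For a nonsingular M-matrix $V$, there is a positive diagonal $Z$ with $ZV+V^TZ\succ0$ [2, Chapter 6]. After the scaling of Section 2 with $X_j=Z_j^{1/2}$, Theorem 5.1 therefore covers all equations whose coefficients are nonsingular M-matrices.

## 6. The exact interval and the optimal parameter for constant diagonals

Suppose that $D_j=dI$ for all $j$. By (2.2), $T(\gamma)=p_N(\gamma dM)$, where

$$p_N(t)=1-\frac tN\sum_{k=0}^{N-1}q^k=\frac{tq^N-1}{t-1},\qquad q=\frac{N+1-t}N.\tag{6.1}$$

In particular, $p_3(t)=(1-t)\big((t-5)^2+2\big)/27$.

**Theorem 6.1.** *Let $D_j=dI$ for all $j$, with $d>0$. Suppose that the eigenvalues of $M$ are real and positive, with extreme values $\lambda_{\min}$ and $\lambda_{\max}$. Put $\kappa=\lambda_{\max}/\lambda_{\min}$.*

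1. *The NMGI algorithm converges if and only if $0<\gamma<\tau_N/(d\lambda_{\max})$. Here $\tau_N=2N+1$ for even $N$. For odd $N$, $\tau_N$ is the unique root of $p_N(t)=-1$ in $(2N,2N+1)$. In particular $\tau_3=6.663\ldots$.*
2. *If $N=3$ and $\kappa\ge13$, the unique optimal parameter is $\gamma_{\rm opt}=t_0/(d\lambda_{\max})$, where $t_0$ is the unique root in $(5.78,\tau_3)$ of the cubic equation $p_3(t)+p_3(t/\kappa)=0$. The optimal convergence factor is*

$$\rho_{\rm opt}=p_3(t_0/\kappa)=1-\frac{37\tau_3}{27\kappa}+O(\kappa^{-2}).$$

**Proof.** (1) By the spectral mapping theorem, it suffices to show that for $t>0$ we have $|p_N(t)|<1$ exactly when $t<\tau_N$.

The inequality $p_N(t)<1$ is equivalent to $\sum_{k<N}q^k>0$. For odd $N$ this always holds. For even $N$ it holds exactly when $q>-1$, that is, when $t<2N+1$.

Next consider $p_N(t)>-1$. For $0<t<1$, the arithmetic–geometric mean inequality and $t+Nq=N+1$ give $tq^N\le1$, so $p_N(t)\ge0$. Also $p_N(1)=0$. For $t>1$, the inequality is equivalent to

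$$\psi(t):=t(1+q^N)>2.$$

On $(1,2]$, Bernoulli's inequality gives $q^N>2-t$, and so $\psi(t)>t(3-t)\ge2$. For $t>2$, the inequality holds whenever $q^N\ge0$. This settles even $N$.

For odd $N$ and $t\ge N+1$, the function $\psi(t)=t-t\big((t-N-1)/N\big)^N$ is concave. It satisfies $\psi(N+1)>2$, $\psi(2N)>2N(1-\exp(-1))>2$ and $\psi(2N+1)=0$. Hence it crosses the level $2$ exactly once, at a point of $(2N,2N+1)$.

(2) Write $p=p_3$. Its critical points are $t_\pm=(11\pm\sqrt{10})/3$, and it decreases strictly outside $[t_-,t_+]$. It is negative for $t>1$. Direct evaluation gives

$$p(t_-)=-\frac{272+20\sqrt{10}}{729}>-0.46,\qquad p(5.78)=-0.4617\ldots,\qquad p(5.78/13)=0.4679\ldots.$$

For $\kappa\ge13$, the function $p(t)+p(t/\kappa)$ therefore decreases strictly on $[5.78,\tau_3]$ from a positive to a negative value. This defines $t_0$, and $\rho_0:=p(t_0/\kappa)=-p(t_0)$ exceeds $0.46$.

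It follows that $|p|\le\rho_0$ on $[t_0/\kappa,t_0]$, with equality at the endpoints. Hence $\rho(T(\gamma_{\rm opt}))=\rho_0$. If $\gamma<\gamma_{\rm opt}$, then $p(\gamma d\lambda_{\min})>\rho_0$. If $\gamma>\gamma_{\rm opt}$, then $p(\gamma d\lambda_{\max})<-\rho_0$. This proves optimality and uniqueness.

Finally, $p'(\tau_3)\neq0$ gives $t_0=\tau_3+O(\kappa^{-1})$, and $p'(0)=-37/27$ gives the expansion. □

**Remark 6.1.** For $N=3$ and $\kappa<13$, the same estimates show that $\gamma=5.78/(13d\lambda_{\min})$ gives $\rho(T(\gamma))<0.47$.

In the setting of Theorem 6.1, DGI has iteration matrix $I-\gamma dM$ and optimal factor $(\kappa-1)/(\kappa+1)$. For $N=3$, the ratio of the optimal asymptotic rates of NMGI and DGI thus tends to $37\tau_3/54\approx4.57$ as $\kappa\to\infty$. One NMGI step uses three residuals, whereas one DGI step uses one.

## 7. Examples

The values below are evaluated from our formulas. Experimental data are quoted from [9].

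**Example 7.1.** The set $\Gamma$ need not be an interval. Take the scalars $V_1=3$, $V_2=1$ and $V_3=0$. By (2.3), $T(\gamma)=\frac{16}9(1-4\gamma)(1-\gamma)-\frac79$, so

$$\Gamma=\Big(0,\frac{5-\sqrt7}8\Big)\cup\Big(\frac{5+\sqrt7}8,\frac54\Big).$$

Here $\gamma_*\approx0.294$, and Theorem 4.1 guarantees convergence for $\gamma<9/32\approx0.281$.

**Example 7.2.** Consider the convection–diffusion problem of [9, Example 6.3] with six grid points per direction. All three coefficients equal the Toeplitz matrix $V$ with subdiagonal $-47.25$, diagonal $d=103.25$, and superdiagonals $-57.75$ and $1.75$. By Remark 3.1, the earlier theorem certifies no parameter.

Put $b=47.25\cdot57.75$, $\epsilon=1.75\cdot47.25^2/b^{3/2}$ and $u=(d-\lambda)/\sqrt b$. The characteristic equation of $V$ is

$$u^6-5u^4+6u^2-1+\epsilon(4u^3-6u)+\epsilon^2=0.$$

Its roots are real, since the left side alternates in sign at $-2,-1.5,-1,0,1,1.5,2$. The extreme eigenvalues of $V$ are approximately $10.11$ and $198.33$, so $\kappa\approx19.6$. Theorem 6.1 gives

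$$\gamma_*\approx1.08\times10^{-4},\qquad\gamma_{\rm opt}\approx0.99\times10^{-4},\qquad\rho_{\rm opt}\approx0.61.$$

The best parameter found experimentally in [9, Table 7] is $10^{-4}$. The optimal DGI factor is about $0.903$, which predicts a ratio of about $4.8$ between the iteration counts. That table reports $225$ DGI steps and $47$ NMGI steps at tolerance $10^{-10}$.

## 8. Conclusions

For coefficients with nonnegative diagonals, we obtained NMGI convergence intervals with best possible constants in two settings: symmetric third-order equations with $M\succ0$, and equations of any order with $M+M^T\succ0$. The second setting also yields a quasi-optimal parameter. For a common positive constant diagonal and positive real spectrum, we found the exact interval and, when $N=3$ and $\kappa\ge13$, the optimal parameter.

The constants in Theorems 4.1 and 5.1 are sharp over the stated classes, and an individual equation may admit larger steps. We have not determined the exact optimal parameter for variable diagonals or the analogue of (4.2) for $N\ge4$. The coupled equations of [9] are also not treated here.

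## References

[1] F. P. A. Beik, F. Saberi Movahed and S. Ahmadi-Asl, *On the Krylov subspace methods based on tensor format for positive definite Sylvester tensor equations*, Numer. Linear Algebra Appl., 2016, 23, 444–466.

[2] A. Berman and R. J. Plemmons, *Nonnegative Matrices in the Mathematical Sciences*, SIAM, 1994.

[3] Z. Chen and L.-Z. Lu, *A gradient based iterative solutions for Sylvester tensor equations*, Math. Probl. Eng., 2013, 819479.

[4] P. L. Combettes and I. Yamada, *Compositions and convex combinations of averaged nonexpansive operators*, J. Math. Anal. Appl., 2015, 425, 55–70.

[5] F. Ding and T. Chen, *Gradient based iterative algorithms for solving a class of matrix equations*, IEEE Trans. Automat. Control, 2005, 50, 1216–1221.

[6] Z.-G. Huang and J.-J. Cui, *Modified and accelerated relaxed gradient based iterative algorithms for the complex conjugate and transpose matrix equations*, Numer. Algorithms, 2024, 97, 1955–2009.

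[7] M. Iannacito, L. Piccinini and V. Simoncini, *Subspace gradient descent method for linear tensor equations*, arXiv:2602.21974, 2026.

[8] A. Kittisopaporn, P. Chansangiam and W. Lewkeeratiyutkul, *Convergence analysis of gradient-based iterative algorithms for a class of rectangular Sylvester matrix equations based on Banach contraction principle*, Adv. Difference Equ., 2021, 17.

[9] F. Li, Z. Huang, J. Cui and X. Zheng, *Diagonal and new modified gradient-based iterative algorithms for Sylvester tensor equations*, J. Appl. Anal. Comput., 2026, 16, 579–635.

[10] A. Megretski and A. Rantzer, *System analysis via integral quadratic constraints*, IEEE Trans. Automat. Control, 1997, 42, 819–830.

[11] G. Opfer and G. Schober, *Richardson's iteration for nonsymmetric matrices*, Linear Algebra Appl., 1984, 58, 343–361.

[12] L. Saydy, A. L. Tits and E. H. Abed, *Guardian maps and the generalized stability of parametrized families of matrices and polynomials*, Math. Control Signals Systems, 1990, 3, 345–371.

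[13] Z. Xie, W. Chen and L. Qiu, *Iterative methods for solving feedback-type linear equations under small phase condition*, arXiv:2611.05371, 2026.

[14] J. Xu and L. Zikatanov, *The method of alternating projections and the method of subspace corrections in Hilbert space*, J. Amer. Math. Soc., 2002, 15, 573–597.

[15] X.-F. Zhang and Q.-W. Wang, *On RGI algorithms for solving Sylvester tensor equations*, Taiwanese J. Math., 2022, 26, 501–519.

[16] B. Zhou, J. Lam and G.-R. Duan, *Gradient-based maximal convergence rate iterative method for solving linear matrix equations*, Int. J. Comput. Math., 2010, 87, 515–527.
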